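\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Universal Approximation\\ with Certified Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval bound propagation is a cheap but coarse way to certify a neural
network. Baader, Mirman and Vechev showed that it is nevertheless universal:
every continuous function $f$ on a compact set has a ReLU approximation whose
interval bounds on each box are arbitrarily close to the range of $f$ on that
box. Existing proofs slice $f$ into levels, build a certified indicator for each
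level, and analyze their sum. We give a one-page proof without slicing. It sorts
finitely many boxes by the minimum of $f$ on them and makes a single pass through
the list, adding a bump and capping the total at each step. Each endpoint of the
propagated interval obeys the same scalar recursion as the network, and the
theorem can be read off from that recursion.
\end{abstract}

\section{Introduction}

Small changes to an input can change the prediction of a neural network
\citep{szegedy}. One way to exclude this is to push a whole box of inputs through
the network with interval arithmetic \citep{gehr,diffai,gowal}. The resulting
bounds are always valid, but for a typical network they are far too wide.
\citet{baader20} proved that for a suitably chosen network they are almost exact,
on all boxes at once.

\begin{theorem}[Universal Interval-Certified Approximation; \citealp{baader20}]
\label{thm:main}
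Let $f\colon\Gamma\to\mathbb{R}$ be continuous on a compact set
$\Gamma\subset\mathbb{R}^m$, and let $\delta>0$. There is a ReLU network $n$
whose interval analysis $n^\sharp$ satisfies, for every box $B\subseteq\Gamma$,
\begin{equation}\label{eq:main}
  [l+\delta,\,u-\delta]\subseteq n^\sharp(B)\subseteq[l-\delta,\,u+\delta],
  \qquad\text{where } l=\min f(B),\quad u=\max f(B).
\end{equation}
\end{theorem}

The original proof and its simplification by \citet{wang} both assemble $n$ from
certified indicators of the level sets of $f$. We ask: \emph{can the network be
written down and checked directly?} We show that it can. Assume $f\ge0$, take
finitely many boxes $C_1,\dots,C_N$ that approximate all boxes in $\Gamma$, and
sort them so that $v_j=\min f(C_j)$ is nondecreasing. With $\phi_j$ a bump around
$C_j$, the entire network is
\begin{equation}\label{eq:net}
  n_0:=0,\qquad n_j:=\min(v_j,\;n_{j-1}+v_j\phi_j),\qquad n:=n_N .
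\end{equation}

\paragraph{Idea of the proof}
We would like to output the largest $v_j$ whose bump is on. The obstacle is that
interval analysis loses precision on a maximum of two variables. For instance, it
evaluates $\max(x,y)=y+\mathrm{ReLU}(x-y)$ on $[0,1]^2$ to $[0,2]$. In our
situation, however, the candidates $v_j$ are constants and can be sorted in
advance. In \eqref{eq:net}, a bump that is off ($\phi_j=0$) leaves the running
value alone, and a bump that is on ($\phi_j\ge1$) overwrites it with $v_j$. The
last bump that is on carries the largest value. Every minimum has a constant
argument, and interval analysis handles such a minimum exactly.

For example, let $(v_1,v_2,v_3)=(1,2,3)$ and suppose the three bumps evaluate to
$[0,2]$, $[1,2]$ and $[0,0]$. The running interval is
$[0,0]\to[0,1]\to[2,2]\to[2,2]$. The second step erases the uncertainty left by
the first.

\paragraph{What becomes simpler}
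We never discretize the range of $f$. Hence there are no slices, no level-set
networks, and no count of the slices on which precision is lost. The boxes $C_j$
are chosen inside $\Gamma$, so arbitrary compact domains need no extension
theorem. The left inclusion in \eqref{eq:main} needs no analysis of the network,
because it follows from the right one. What remains is one interval computation
for the bump and two short inductions.

\paragraph{Scope}
We prove the full statement of \citet{baader20}, including its vector-valued
form. Like the earlier constructions, ours has size exponential in $m$. It is deep
and narrow: it can be laid out with width $3m+2$, whatever $f$ and $\delta$ are.
Appendix~\ref{app} gives this layout and a variant with three hidden layers.
Neither is needed for the theorem.

\section{Related work}

Classical universal approximation \citep{cybenko,hornik} concerns the function
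that a network computes. Interval bounds also depend on how it is computed, so
those results do not imply Theorem~\ref{thm:main}.

\paragraph{Proofs of Interval Universal Approximation}
\citet{baader20} write $f$ as a sum of thin slices and approximate each slice by
a clipped sum of bumps over grid boxes. Each bump contains a tree of binary
minima, whose loss of precision is bounded in a series of lemmas. The slices are
then added up, and the Tietze extension theorem gives general domains. The
simplest earlier proof we know is that of \citet{wang}. They keep the summation
of indicators and replace the tree of minima by a smaller gadget. Their result
also covers many other activation functions, which we do not treat. \citet{hwang}
prove a floating-point analogue, again through indicators of boxes, indicators of
sets, and a linear combination over level sets.

From \citet{baader20} we keep the use of uniform continuity, the idea of placing
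one bump on each of finitely many boxes of all sizes, and the clipping function
$v-\mathrm{ReLU}(v-x)$. Our contribution is to replace the level-set construction
by the recursion \eqref{eq:net}.

\paragraph{Related Constructions and Limits}
\citet{mikulincer} interpolate monotone data by sorting the labels, building one
detector per data point, and forming a telescoping sum. \citet{hanin} approximate
continuous functions by updating one running value with maxima and minima. These
works share the sorting and the running value with ours, but do not concern
interval analysis. In the variable $v_j-n_j$, \eqref{eq:net} has the form of the
queueing recursion of \citet{lindley}. On the negative side, interval analysis
cannot in general be made exact \citep{mirman21}, not even for a network encoding
$\max(x,y)$ \citep{baader24}. Our proof uses none of these results.

\section{Background}

\paragraph{Boxes}
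A box is a set $[a,b]=\prod_{i=1}^m[a_i,b_i]$ with $a_i\le b_i$ for all $i$. In
particular, points are boxes. We write $\mathcal{B}(\Gamma)$ for the set of boxes
contained in $\Gamma$. The leftmost interval in \eqref{eq:main} is empty if
$l+\delta>u-\delta$. Throughout, $\|\cdot\|$ is the $l_1$ norm. For boxes
$B=[a,b]$ and $C=[a',b']$ put
\[
  \dist(B,C):=\min_{x\in B,\,y\in C}\|x-y\|,
  \qquad
  \rho(B,C):=\|a-a'\|+\|b-b'\| .
\]
Thus $\dist$ is small when the boxes nearly touch, and $\rho$ is small when they
nearly coincide.

\paragraph{Networks and Interval Analysis}
A ReLU network $n$ is built from the inputs $x_i$ and real constants by addition,
negation, multiplication by constants $\lambda\ge0$, and $R(x):=\max(x,0)$. To
obtain $n^\sharp([a,b])$, replace $x_i$ by $[a_i,b_i]$ and each constant $c$ by
$[c,c]$, and evaluate with the rules
\begin{align*}
  [s,t]+^\sharp[s',t']&=[s+s',\,t+t'], & -^\sharp[s,t]&=[-t,-s],\\
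  \lambda\cdot^\sharp[s,t]&=[\lambda s,\lambda t], & R^\sharp([s,t])&=[R(s),R(t)].
\end{align*}
Each rule encloses all possible results of its operation. Hence the analysis is
\emph{sound}: $n(x)\in n^\sharp(B)$ whenever $x\in B$.

For a constant $v$, we implement $\min(v,x)$ as $v-R(v-x)$. By the rules above,
this network maps
\begin{equation}\label{eq:cap}
  [s,t]\;\longmapsto\;[v-R(v-s),\;v-R(v-t)]=[\min(v,s),\;\min(v,t)].
\end{equation}

\section{Proving Universal Interval-Certified Approximation}

We first define the bumps and compute their interval bounds. Then we follow the
two endpoints through the recursion \eqref{eq:net}.

\begin{definition}[bump]
Fix $\eta>0$. For a box $C=[a',b']$ define the networks
\[
  D_C(x):=\sum_{i=1}^m\bigl(R(a'_i-x_i)+R(x_i-b'_i)\bigr),
  \qquad
  \phi_C(x):=R\bigl(2-\tfrac1\eta D_C(x)\bigr).
\]
\end{definition}

Here $D_C$ is the usual formula for the $l_1$ distance to $C$. Interval analysis
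certifies that $\phi_C$ is on for boxes that nearly coincide with $C$, and off
for boxes far from $C$.

\begin{lemma}\label{lem:bump}
Let $B$ be a box and $\phi_C^\sharp(B)=[s,t]$. Then $s\ge0$. If
$\rho(B,C)\le\eta$, then $s\ge1$. If $\dist(B,C)\ge2\eta$, then $t=0$.
\end{lemma}

\begin{proof}
For $B=[a,b]$ the interval rules give
\[
  D_C^\sharp(B)=\Bigl[\,\sum_i\bigl(R(a'_i-b_i)+R(a_i-b'_i)\bigr),\;
                       \sum_i\bigl(R(a'_i-a_i)+R(b_i-b'_i)\bigr)\Bigr].
\]
The $i$th term of the left sum is the distance between $[a_i,b_i]$ and
$[a'_i,b'_i]$, so that sum equals $\dist(B,C)$. The right sum is at most
$\rho(B,C)$. Hence $t=R(2-\dist(B,C)/\eta)$ and $s\ge R(2-\rho(B,C)/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $f\ge0$, by adding a constant to $f$ and subtracting it from the
output of the network. By uniform continuity, choose $\eta>0$ such that
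\begin{equation}\label{eq:uc}
  |f(x)-f(y)|\le\delta\qquad\text{for all }x,y\in\Gamma\text{ with }\|x-y\|\le2\eta .
\end{equation}
The corner pairs $(a,b)$ of the boxes in $\mathcal{B}(\Gamma)$ form a bounded,
hence totally bounded, subset of $\mathbb{R}^{2m}$. So there are
$C_1,\dots,C_N\in\mathcal{B}(\Gamma)$ such that every $B\in\mathcal{B}(\Gamma)$
has $\rho(B,C_j)\le\eta$ for some $j$. Number them so that the values
$v_j:=\min f(C_j)$ satisfy $0\le v_1\le\dots\le v_N$. Put $\phi_j:=\phi_{C_j}$
and let $n$ be the network \eqref{eq:net}.

Fix $B\in\mathcal{B}(\Gamma)$, and write $\phi_j^\sharp(B)=[s_j,t_j]$ and
$n_j^\sharp(B)=[\alpha_j,\beta_j]$. Then $\alpha_0=\beta_0=0$, and by
\eqref{eq:cap},
\[
  \alpha_j=\min(v_j,\;\alpha_{j-1}+v_js_j),
  \qquad
  \beta_j=\min(v_j,\;\beta_{j-1}+v_jt_j).
\]

\emph{Upper endpoint.} If $t_j=0$, then $\beta_j\le\beta_{j-1}$. If $t_j>0$,
Lemma~\ref{lem:bump} gives $x\in B$ and $y\in C_j$ with $\|x-y\|<2\eta$, so by
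\eqref{eq:uc},
\begin{equation}\label{eq:up}
  \beta_j\le v_j\le f(y)\le f(x)+\delta\le u+\delta .
\end{equation}
Since $\beta_0=0\le u+\delta$, induction yields $\beta_N\le u+\delta$.

\emph{Lower endpoint.} Choose $p$ with $\rho(B,C_p)\le\eta$. By
Lemma~\ref{lem:bump}, all $s_j$, and hence all $\alpha_j$, are nonnegative, and
$s_p\ge1$. Therefore $\alpha_p=v_p$. Each later step adds a nonnegative number
and caps at some $v_j\ge v_p$, so $\alpha_N\ge v_p$. Now write $v_p=f(y)$ with
$y\in C_p=[a',b']$. Clamping $y$ to $B=[a,b]$ moves its $i$th coordinate by at
most $|a_i-a'_i|+|b_i-b'_i|$, and so gives $x\in B$ with $\|x-y\|\le\eta$. By
\eqref{eq:uc},
\begin{equation}\label{eq:low}
  \alpha_N\ge v_p=f(y)\ge f(x)-\delta\ge l-\delta .
\end{equation}
This proves the right inclusion in \eqref{eq:main} for every
$B\in\mathcal{B}(\Gamma)$.

\emph{Left inclusion.} Applied to the boxes $[x,x]$, the right inclusion and
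soundness give $|n(x)-f(x)|\le\delta$ on $\Gamma$. Let $x,x'\in B$ satisfy
$f(x)=l$ and $f(x')=u$. By soundness, the interval $n^\sharp(B)$ contains
$n(x)\le l+\delta$ and $n(x')\ge u-\delta$. Hence it contains
$[l+\delta,u-\delta]$.
\end{proof}

The vector-valued form, Theorem~4.6 of \citet{baader20}, follows at
once.\footnote{The tolerance is printed there as $\delta\in\mathbb{R}^m_{\ge0}$.
It must have one entry per output, and the entries must be positive: a zero entry
would force that component of $f$ to agree on $\Gamma$ with a piecewise linear
function.}

\begin{theorem}[Vector-valued functions]
Let $f\colon\Gamma\to\mathbb{R}^d$ be continuous on a compact set
$\Gamma\subset\mathbb{R}^m$, and let $\delta\in\mathbb{R}^d_{>0}$. There is a
ReLU network $n$ with $d$ outputs such that
$[l+\delta,u-\delta]\subseteq n^\sharp(B)\subseteq[l-\delta,u+\delta]$ for every
$B\in\mathcal{B}(\Gamma)$, where $l_k=\min f_k(B)$ and $u_k=\max f_k(B)$.
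\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to each component $f_k$ with tolerance $\delta_k$,
and run the $d$ networks side by side. Then $n^\sharp(B)$ is the product of their
output intervals.
\end{proof}

\section{Conclusion}

We proved universal approximation with interval-certified ReLU networks using a
single recursion over a sorted list of boxes. The upper endpoint is correct
because only boxes that nearly touch the input can raise it. The lower endpoint
is correct because one box nearly coincides with the input, and the sorting
preserves its value to the end.

\appendix

\section{Layered Forms of the Network}\label{app}

Theorem~\ref{thm:main} does not restrict the architecture, but either width or
depth can be bounded. Call a network \emph{layered} if each hidden neuron is $R$
applied to an affine function of the preceding layer, and the output is an affine
function of the last hidden layer. We keep the notation of the proof and set
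$v_0:=0$.

\begin{proposition}[bounded width]
Theorem~\ref{thm:main} holds with a layered network of width at most $3m+2$.
\end{proposition}

\begin{proof}
In terms of $z_j=v_j-n_j$, the recursion \eqref{eq:net} reads
\[
  z_0=0,\qquad z_j=R(v_j-v_{j-1}+z_{j-1}-v_j\phi_j),\qquad n=v_N-z_N .
\]
By induction $z_j^\sharp(B)=[v_j-\beta_j,\,v_j-\alpha_j]$, so the output interval
is still $[\alpha_N,\beta_N]$. Choose $T$ with $x_i+T\ge0$ for all $x\in\Gamma$
and all $i$. For $B\subseteq\Gamma$, the interval of $x_i+T$ passes through $R$
unchanged, so these values can be copied from layer to layer without loss. For
$k=1,\dots,N+2$, let hidden layer $k$ consist of the $m$ copies, the $2m$ ReLUs
of $D_{C_k}$, and the neurons $\phi_{k-1}$ and $z_{k-2}$. Omit any $D$, $\phi$ or
$z$ whose index lies outside $\{1,\dots,N\}$. Every neuron then reads only the
preceding layer.
\end{proof}

For bounded depth, we combine the same bumps by a telescoping sum, as in
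\citet{mikulincer}. This variant is closer to the earlier level-set
constructions.

\begin{proposition}[bounded depth]
Theorem~\ref{thm:main} holds with a layered network with three hidden layers.
\end{proposition}

\begin{proof}
Let $n':=\sum_{j=1}^N(v_j-v_{j-1})\min(1,\;\phi_j+\dots+\phi_N)$. Its hidden
layers are the ReLUs of the $D_{C_j}$, the bumps, and the caps. Given
$B\in\mathcal{B}(\Gamma)$, take $p$ as before and let $q\ge p$ be the last index
with $t_q>0$. By \eqref{eq:cap}, the interval of the $j$th minimum lies in
$[0,1]$, equals $[1,1]$ for $j\le p$, and equals $[0,0]$ for $j>q$. Hence
$(n')^\sharp(B)\subseteq[v_p,v_q]\subseteq[l-\delta,u+\delta]$ by \eqref{eq:up}
and \eqref{eq:low}. The left inclusion follows from the right one as before.
\end{proof}

\end{document}
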